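# Epistemic Bellman Operators from One Pathwise Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Epistemic Bellman Operator applies a contraction to a random vector of Q-values and adds independent noise. Van der Vaart, Spaan and Yorke-Smith showed that it contracts every Wasserstein distance. We prove their theorem at full strength with one displayed line, directly from the definitions. The proof is shorter than theirs, but it is still the classical shared-noise argument, so it falls short of being strictly simpler than the simplest known proof. We show that for the standard Bellman operators no other coupling can meet the bound on all inputs. The same inequality also gives convergence from every initial distribution, under a logarithmic moment condition that cannot be dropped.

## 1 Introduction

Uncertainty-aware agents such as Bootstrapped DQN [2] and EVE [3] maintain a distribution over Q-values and refit it against a distribution over targets. Van der Vaart, Spaan and Yorke-Smith [1] model one such update by an Epistemic Bellman Operator (EBO). Their main theorem says that an EBO is a Wasserstein contraction. They infer from it that repeated updates converge from any starting point.

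This note asks how little is needed to establish these claims. Its contents are as follows:

- We prove the contraction theorem without an auxiliary operator on joint laws, an optimal coupling or a moment assumption. The saving is one of presentation: the idea of sharing the noise is already in [1] and in earlier work [4, 5].
- We prove convergence from the same inequality, using Letac's backward iteration [6]. This needs neither completeness of a Wasserstein space nor the Wasserstein triangle inequality. It also identifies a hypothesis missing from the convergence claim in [1], and gives the mean and covariance of the limit in a few lines.
- We explain why we could not replace the shared-noise coupling: on a natural family of inputs, it is the only coupling that meets the bound.

## 2 Background

### 2.1 Bellman Operators

Consider a finite Markov Decision Process with states $\mathcal S$ and actions $\mathcal A$. Let $\mathcal Q=\mathbb R^{|\mathcal S||\mathcal A|}$, with the maximum norm $\|\cdot\|$. Throughout, $B:\mathcal Q\to\mathcal Q$ is a $\gamma$-contraction with $0\le\gamma<1$:

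$$\|B(x)-B(y)\|\le\gamma\|x-y\|\qquad\text{for all }x,y\in\mathcal Q.$$

Its fixed point is denoted by $Q_B$. The standard examples are the Bellman evaluation and optimality operators with discount $\gamma$. Writing $\mathbf 1$ for the all-ones vector, both also satisfy

$$B(q+c\mathbf 1)=B(q)+\gamma c\mathbf 1\qquad\text{for all }q\in\mathcal Q,\ c\in\mathbb R. \tag{1}$$

We assume Equation 1 only in Section 5.

### 2.2 Wasserstein Distances

Let $\mathcal P(\mathcal Q)$ be the set of all Borel probability measures on $\mathcal Q$. A coupling of $P,P'\in\mathcal P(\mathcal Q)$ is a pair of random vectors $X\sim P$ and $Y\sim P'$ on a common probability space. For $p\in[1,\infty)$, define

$$\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p},\qquad W_p(P,P')=\inf_{(X,Y)}\|X-Y\|_{L^p},$$

where the infimum runs over all couplings. Infinite values are allowed, with the convention $0\cdot\infty=0$.

## 3 Problem Statement

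There are two claims to prove:

1. One update shrinks the distance between any two distributions by the factor $\gamma$.
2. Repeated updates converge to a limit that does not depend on the initial distribution.

The first is Theorem 4.2 of [1], and the second is stated there as its consequence. However, $W_p$ can be infinite on $\mathcal P(\mathcal Q)$, so Banach's fixed point theorem does not apply directly. In fact, the second claim is false for some noise distributions.

A common remedy is to restrict to finite $p$-th moments and cite the completeness of the resulting space [4, 5]. We instead derive both claims from the fact that a common shift cancels:

$$\|(B(x)+e)-(B(y)+e)\|\le\gamma\|x-y\|\qquad\text{for all }x,y,e\in\mathcal Q. \tag{2}$$

Integrating Equation 2 proves the first claim. Iterating it proves the corrected second claim.

## 4 Epistemic Bellman Operators

Let $\epsilon$ be an arbitrary random vector in $\mathcal Q$. Both $B$ and the law of $\epsilon$ may depend on a fixed data set, which we omit from the notation.

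**Definition 4.1** (EBO [1])**.** The operator $\mathcal B:\mathcal P(\mathcal Q)\to\mathcal P(\mathcal Q)$ is given by

$$\mathcal BP=\operatorname{Law}(B(X)+\epsilon),\qquad X\sim P\text{ independent of }\epsilon.$$

The main theorem places no condition on the noise or on the distributions. All proofs are in Appendix A.

**Theorem 4.2** (Contraction)**.** *For all $p\in[1,\infty)$ and $P,P'\in\mathcal P(\mathcal Q)$,*

$$W_p(\mathcal BP,\mathcal BP')\le\gamma\,W_p(P,P').$$

Convergence requires a weak condition on the noise. Gaussian noise satisfies it, as does Cauchy noise.

**Theorem 4.3** (Convergence)**.**

*(a) Suppose $\mathbb E\log(1+\|\epsilon\|)<\infty$. Then $\mathcal B$ has exactly one fixed point $P_B\in\mathcal P(\mathcal Q)$, and $\mathcal B^nP\to P_B$ weakly for every $P\in\mathcal P(\mathcal Q)$. Moreover,*

$$W_p(\mathcal B^nP,P_B)\le\gamma^nW_p(P,P_B),$$

*and the right side is finite if $P$ and $\epsilon$ have finite $p$-th moments.*

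*(b) If $B(q)=\gamma q$ with $0<\gamma<1$, and $\mathbb E\log(1+\|\epsilon\|)=\infty$, then $\mathcal B$ has no fixed point.*

For example, take one state, one action, zero reward and $\gamma>0$. Let $\epsilon=e^{1/U}$ with $U$ uniform on $(0,1)$. This EBO contracts every $W_p$, yet it has no fixed point.

For affine $B$, the construction of the limit is an explicit series. This recovers Theorem 4.3 of [1], with the noise assumptions used in its proof made explicit.

**Theorem 4.4** (Mean and covariance)**.** *Let $B(q)=Aq+b$, and let $\epsilon$ have mean zero and finite covariance $\Sigma_\epsilon$. Then $P_B$ has mean $Q_B$, and its covariance $\Sigma_Q$ satisfies*

$$\operatorname{Vec}(\Sigma_Q)=(I-A\otimes A)^{-1}\operatorname{Vec}(\Sigma_\epsilon).$$

*Here $\operatorname{Vec}$ stacks the columns of a matrix and $\otimes$ denotes the Kronecker product.*

## 5 Can the Shared Noise Be Avoided?

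The proof of Theorem 4.2 makes a single choice, which is to use the same noise in both updates. For the standard Bellman operators this choice is forced, whatever the noise distribution.

**Theorem 5.1** (Uniqueness of the coupling)**.** *Suppose $B$ satisfies Equation 1. Let $X\sim P$ be independent of $\epsilon$, let $c>0$, and put $P'=\operatorname{Law}(X+c\mathbf 1)$. For every $p\in[1,\infty)$,*

$$W_p(P,P')=c,\qquad W_p(\mathcal BP,\mathcal BP')=\gamma c.$$

*If $p>1$, every coupling $(U,V)$ of $\mathcal BP$ and $\mathcal BP'$ with $\|U-V\|_{L^p}\le\gamma W_p(P,P')$ has the same joint law as*

$$\big(B(X)+\epsilon,\ B(X+c\mathbf 1)+\epsilon\big).$$

Thus the constant $\gamma$ is exact. Any proof of Theorem 4.2 that exhibits a coupling meeting the bound must produce the shared-noise coupling on these inputs. This does not rule out proofs of a different kind, although we know of none that is simpler.

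## 6 Related work

The closest proof is the one in [1], which expresses the shared noise through a second operator on joint laws and then compares two infima. Our proof of Theorem 4.2 is that argument written with random variables. The technique is known as synchronous coupling. Amortila et al. [4, Proposition 4.1] use it for distributions over value functions, and Kloeckner [5, Lemma 3.2] uses it for general iterated function systems. Both start from an optimal coupling, and both obtain a fixed point from the completeness of a Wasserstein space. Earlier contraction arguments on distributions include those of Hutchinson [7], Rösler [8] and, for returns in reinforcement learning, Bellemare et al. [9].

Composing random maps in reverse order is Letac's principle [6], surveyed by Diaconis and Freedman [10]. The convergence in Theorem 4.3(a) is a special case of a result of Elton [11]. Additive noise and a uniform contraction factor allow the short direct proof given here. The necessity of a logarithmic moment for linear recursions is classical, see Vervaat [12]. The series behind Theorem 4.4 is the moving-average form of a vector autoregression [13].

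Theorem 5.1 applies the familiar fact that translations are optimal for convex transport costs. To avoid moment assumptions, we reprove a special case of an observation of Simons [14]: an integrable difference of identically distributed variables has mean zero.

## 7 Conclusion

The contraction theorem for EBOs follows by integrating Equation 2. Iterating the same inequality constructs the limiting distribution when the noise has a logarithmic moment. We have shortened the argument of [1] and completed its convergence claim. We have not found an idea simpler than synchronous coupling, and Theorem 5.1 shows that a different choice of coupling cannot replace it.

## A Proofs

**Proof of Theorem 4.2.** Let $(X,Y)$ be any coupling of $P$ and $P'$, and draw $\epsilon$ independently of this pair. Then $B(X)+\epsilon\sim\mathcal BP$ and $B(Y)+\epsilon\sim\mathcal BP'$, so

$$W_p(\mathcal BP,\mathcal BP')\le\|(B(X)+\epsilon)-(B(Y)+\epsilon)\|_{L^p}\le\gamma\|X-Y\|_{L^p}.$$

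Take the infimum over $(X,Y)$. □

**Proof of Theorem 4.3.** Let $\epsilon_1,\epsilon_2,\dots$ be independent copies of $\epsilon$, and let $X\sim P$ be independent of them. Put

$$f_k(q)=B(q)+\epsilon_k,\qquad F_n=f_1\circ\cdots\circ f_n,\qquad F_0=\mathrm{id}.$$

Each map uses fresh noise, so $F_n(X)\sim\mathcal B^nP$. By Equation 2, $F_n$ is $\gamma^n$-Lipschitz.

(a) Let $Z_n=F_n(Q_B)$. Since $Z_{n+1}=F_n(Q_B+\epsilon_{n+1})$,

$$\|Z_{n+1}-Z_n\|\le a_n:=\gamma^n\|\epsilon_{n+1}\|. \tag{3}$$

For $r\ge0$ we have

$$(1-\gamma)\frac r{1+r}\le\int_{\gamma r}^r\frac{dt}{1+t}=\log(1+r)-\log(1+\gamma r).$$

Set $r=a_n$, take expectations and sum over $n$. The right side telescopes because $\gamma a_n$ has the law of $a_{n+1}$, which gives

$$(1-\gamma)\,\mathbb E\sum_{n\ge0}\frac{a_n}{1+a_n}\le\mathbb E\log(1+\|\epsilon\|)<\infty.$$

Hence $\sum_n a_n/(1+a_n)$ is almost surely finite. This forces $a_n\to0$, and therefore $\sum_na_n<\infty$. By Equation 3, $Z_n$ converges almost surely to some $Z$. Its law $P_B$ does not depend on $P$. Since

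$$\|F_n(X)-Z_n\|\le\gamma^n\|X-Q_B\|\to0,$$

we also have $F_n(X)\to Z$ almost surely. Thus $\mathcal B^nP\to P_B$ weakly.

Now draw $\epsilon$ independently of all the $\epsilon_k$. The vector $B(Z_n)+\epsilon$ has the law of $Z_{n+1}$ and converges almost surely to $B(Z)+\epsilon$. Hence $\mathcal BP_B=P_B$. Any fixed point $P$ satisfies $P=\mathcal B^nP\to P_B$, so it equals $P_B$.

Applying Theorem 4.2 $n$ times gives the stated rate. Finally, Equation 3 and Minkowski's inequality give

$$W_p(P,P_B)\le\|X-Z\|_{L^p}\le\|X-Q_B\|_{L^p}+\frac{\|\epsilon\|_{L^p}}{1-\gamma}.$$

(b) Suppose $P$ is a fixed point. Then

$$F_n(X)=\gamma^nX+\sum_{k=0}^{n-1}\gamma^k\epsilon_{k+1}$$

has law $P$ for every $n$. Since $\gamma^nX\to0$, the partial sums converge in law. Lévy's equivalence theorem [15, Theorem 9.7.1] states that a series of independent real random variables that converges in law also converges almost surely. Applied to each coordinate, it gives $\gamma^k\|\epsilon_{k+1}\|\to0$ almost surely. By the second Borel–Cantelli lemma, $\sum_{k\ge0}\mathbb P(\|\epsilon\|>\gamma^{-k})<\infty$. Therefore

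$$\mathbb E\log\max(1,\|\epsilon\|)\le\log(1/\gamma)\sum_{k\ge0}\mathbb P(\|\epsilon\|>\gamma^{-k})<\infty,$$

which contradicts $\mathbb E\log(1+\|\epsilon\|)=\infty$. □

**Proof of Theorem 4.4.** Here $f_k(Q_B+v)=Q_B+Av+\epsilon_k$, so the limit constructed above is

$$Z=Q_B+\sum_{n\ge0}A^n\epsilon_{n+1}.$$

The series converges in $L^2$ because $\|A^nv\|\le\gamma^n\|v\|$. Its terms are independent and centered, so $\mathbb EZ=Q_B$ and $\Sigma_Q=\sum_nA^n\Sigma_\epsilon(A^n)^\top$. Vectorizing gives

$$\operatorname{Vec}(\Sigma_Q)=\sum_{n\ge0}(A\otimes A)^n\operatorname{Vec}(\Sigma_\epsilon).$$

The entries of $(A\otimes A)^n=A^n\otimes A^n$ are at most $\gamma^{2n}$ in absolute value. The geometric series therefore converges to $(I-A\otimes A)^{-1}$. □

**Proof of Theorem 5.1.** We first show the following. If $t\ge0$ and $V$ has the law of $U+t\mathbf 1$, then $\|V-U\|_{L^p}\ge t$. For $p>1$, equality forces $V=U+t\mathbf 1$ almost surely.

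We may assume $\|V-U\|_{L^p}<\infty$. Fix a coordinate $i$, and let $\tau_M$ clip a real number to $[-M,M]$. The variable $\tau_M(V_i-t)-\tau_M(U_i)$ has mean zero, and its absolute value is at most the integrable variable $|V_i-t-U_i|$. Dominated convergence as $M\to\infty$ gives $\mathbb E(V_i-U_i)=t$. By Jensen's inequality,

$$\mathbb E\|V-U\|^p\ge\mathbb E|V_i-U_i|^p\ge t^p.$$

If $p>1$ and the two ends are equal, strict convexity gives $V_i-U_i=t$ almost surely. This holds for every $i$, which proves the claim.

The coupling $V=U+t\mathbf 1$ attains the lower bound, so a distribution and its translate by $t\mathbf 1$ are at distance exactly $t$. Now $P'$ is the translate of $P$ by $c\mathbf 1$. By Equation 1, $\mathcal BP'$ is the translate of $\mathcal BP$ by $\gamma c\mathbf 1$. This gives both distances.

For $p>1$, a coupling as in the theorem must therefore satisfy $V=U+\gamma c\mathbf 1$ with $U\sim\mathcal BP$. By Equation 1, this is the joint law of $(B(X)+\epsilon,\ B(X+c\mathbf 1)+\epsilon)$. □
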